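# How Fast Can the Codes Grow in Sum of Outer Products Dictionary Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SOUP-DILLO algorithm for $\ell_0$ dictionary learning truncates its sparse codes at a level $L$. The truncation was introduced as a precaution and was never triggered in the reported experiments. This paper asks whether it is needed, and how soon it can take effect. Without truncation, the codes always grow as $o(\sqrt t)$ in the iteration count $t$. We show that the exponent $1/2$ is sharp, and that randomly perturbing the input does not lower it. For every $k\ge50$ and every signal dimension $n\ge5$, there is an open set of inputs on which the codes grow like $t^{k/(2k+1)}$ and the objective approaches its limit like $t^{-1/(2k+1)}$. In higher dimensions, the same growth occurs from zero initial codes. The results hold for both real and complex data. In the complex case, the cyclic update order steers the iterates along a stable spiral toward a saddle at infinity.

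## I. Introduction

Sparse synthesis models represent each signal with a few atoms of a dictionary, which is often learned from the signals themselves. This paper studies the size of the coefficients produced during learning. We first recall the setting and then summarize the results.

### A. Dictionary Learning with Bounded Codes

Ravishankar, Nadakuditi and Fessler [1] approximate a data matrix by a sum of sparse outer products (SOUP) and update the terms cyclically in closed form. They treat complex data in [1] and real data in [2].

An $\ell_0$ penalty does not control magnitudes, so large outer products can cancel at no cost. Following Bao et al. [3], the authors therefore cap every coefficient at $L$. Their convergence analysis uses the resulting compactness. Their experiments take $L=10^8$, a value that is never reached.

This suggests a question. *Can the cap be removed, at least for almost every input? If not, how quickly can the algorithm reach it?*

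### B. Contributions

We bound the growth of the codes for all inputs, and we show that the exponent in the bound is optimal on open sets of inputs. From zero initial codes, reaching the cap takes at least $(L-\lambda)^2/\|Y\|_F^2$ iterations, where $Y$ is the data and $\lambda$ is the threshold. On suitable open sets, every cap is reached, after order $L^{2+1/k}$ iterations. The sparsity pattern in these examples is eventually constant, and ties in the thresholding play no role.

### C. Relation to Recent Works

Diverging factors are well known over the reals. De Silva and Lim [4] found sets of real tensors of positive volume with no best low-rank approximation. Razin and Cohen [5] showed that a conserved determinant sign can drive the norms in a matrix factorization to infinity. Closest to our setting, Le, Riccietti and Gribonval [6] exhibited unattained infima and spurious valleys in matrix factorization with fixed support. Our real examples are valleys of this kind. What is new for them is the sharp growth exponent.

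Complex problems are usually better behaved. Qi, Michałek and Lim [7] proved that complex best $r$-term approximations from a closed irreducible variety almost always exist. A sign obstruction also disappears over $\mathbb C$, since a parameter can go around zero. Our complex examples need a different mechanism, which we have not found in earlier work. The counterexamples to cyclic minimization of Powell [8] and of Bolte and Pauwels [9] concern bounded iterates. See [10] for a review of the positive theory.

Two of our tools are borrowed. Multiplying numbers by incidences of points goes back to von Staudt and underlies Mnëv's theorem [11]. Charging errors to the decrease of the objective is standard in Łojasiewicz-type arguments [12].

### D. Organization

Section II recalls the algorithm, and Section III states the results. Section IV describes the construction, and Section V concludes. The proofs are in the supplementary material.

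## II. Problem Formulation and Algorithm

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $Y\in\mathbb F^{n\times N}$ contain $N$ signals. The dictionary $D\in\mathbb F^{n\times J}$ has columns $d_j$. The code matrix $X\in\mathbb F^{J\times N}$, written $C^H$ in [1], has rows $x_j$. The problem is

$$
\text{(P1)}\qquad \min_{D,X}\ f=\Big\|Y-\sum_{j=1}^J d_jx_j\Big\|_F^2+\lambda^2\|X\|_0
\quad\text{s.t. } \|d_j\|_2=1,\ \ |x_{ji}|\le L ,
$$

where $0<\lambda<L$. An iteration of SOUP-DILLO visits $j=1,\dots,J$. With $E_j=Y-\sum_{i\ne j}d_ix_i$, it performs two steps.

1. **Sparse coding.** Set $x_j=d_j^HE_j$. Zero the entries of magnitude below $\lambda$, and reduce magnitudes above $L$ to $L$.
2. **Atom update.** Set $d_j=E_jx_j^H/\|E_jx_j^H\|_2$. If $x_j=0$, use a fixed unit vector.

Both steps are exact block minimizations [1, Propositions 1 and 3]. We call the algorithm with $L=\infty$ *uncapped*.

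## III. Convergence Analysis

### A. Definitions and Notations

A superscript $t$ denotes the value after $t$ iterations, and $f^*=\lim f^t$. Unmarked norms are Euclidean or Frobenius norms, and $\|X\|_\infty$ is the largest magnitude of an entry. We write $a\asymp b$ when $a/b$ lies between two positive constants.

Let $T_L$ be the first iteration at which an entry of $X$ has magnitude $L$. The capped and uncapped algorithms agree before that iteration. Open sets of initial dictionaries are taken in the product of unit spheres.

### B. Results for (P1)

The first result holds for every input.

**Theorem 1.** *For every $L\in(\lambda,\infty]$ and every feasible initialization,*

$$
\|X^t\|_\infty\le\max(\lambda,\|X^0\|_\infty)+\sqrt{t f^0},
\qquad \|X^t\|=o(\sqrt t).
$$

*In particular, if $X^0=0$ then $T_L\ge(L-\lambda)^2/\|Y\|^2$.*

The representation experiments in [1] use $3\times10^4$ patches of 64 pixels. For pixel values in $[0,255]$, Theorem 1 shows that the cap $10^8$ cannot be reached in fewer than about $8\times10^4$ iterations.

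Our main result shows that the exponent in this elementary bound cannot be improved.

**Theorem 2.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$, $n\ge5$ and $k\ge50$. There are $N,J=O(k)$ and a nonempty open set of inputs $(Y,\lambda,D^0,X^0)$ on which the uncapped algorithm has constant support for $t\ge1$ and satisfies*

$$
\|X^t\|\asymp t^{k/(2k+1)},\qquad f^t-f^*\asymp t^{-1/(2k+1)}\qquad(t\to\infty).\tag{1}
$$

Thus the codes diverge with positive probability under any input distribution with a positive density. Moreover, no rate $f^t-f^*=O(t^{-\gamma})$ with a fixed $\gamma>0$ holds for almost all inputs of all sizes, even when $n=5$.

The growth does not depend on starting from large codes.

**Theorem 3.** *Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $k\ge50$. For some $n,N,J$, there is a nonempty open set of inputs $(Y,\lambda,D^0)$ on which the uncapped algorithm with $X^0=0$ satisfies $\|X^t\|\asymp t^{k/(2k+1)}$. On this set, $T_L$ is finite for every $L>\lambda$, and $T_L\asymp L^{2+1/k}$ as $L\to\infty$.*

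Together, Theorems 1 and 3 identify $2$ as the optimal exponent of $L$ in the time needed to reach the cap.

## IV. Degenerating Dictionaries and Their Properties

### A. Degenerations

Scaling $(Y,\lambda,X^0)$ scales all the codes, so we take $\lambda=1$ in the constructions. The algorithm acts on the tuple $U=(U_1,\dots,U_J)$ of outer products $U_j=d_jx_j$. Fix a nonempty support for each row $x_j$, and let $\mathcal U$ be the manifold of tuples with exactly these supports.

For two tuples of matrices, define

$$
\mathfrak m(\xi,\xi')=\sum_{i\le j}\langle \xi_j,\xi'_i\rangle,
\qquad \langle A,B\rangle=\operatorname{tr}(A^HB).
$$

We call $\mathfrak m(\xi,\xi)$ the *mass* of $\xi$. Its real part is $\frac12\|\xi\|^2+\frac12\|\sum_j\xi_j\|^2$. Its imaginary part depends on the update order. We will use the three masses

$$
m_1=\frac{43-57\mathrm i}{49},\qquad
m_{50}=\frac{6+8\mathrm i}{2450},\qquad
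m_0=\frac{20-\mathrm i}{7}-m_1-m_{50}.\tag{2}
$$

Each has positive real part and satisfies $|\operatorname{Im}m_\ell|\le\frac43\operatorname{Re}m_\ell$.

Let $\varepsilon=(\varepsilon_1,\varepsilon_2)$ over $\mathbb C$, and $\varepsilon=\varepsilon_1$ over $\mathbb R$. Over $\mathbb C$, analytic means holomorphic.

**Definition 1.** Consider a ball of radius less than one about $(\varepsilon,\theta)=0$, with the hyperplanes $\varepsilon_i=0$ removed. A *degeneration of order $k$* is an analytic diffeomorphism $U(\varepsilon,\theta)$ from this domain onto an open subset of $\mathcal U$ with the following properties.

- **(D1)** Each supported column of each $U_j$ is a vector-valued numerator divided by a monomial in $\varepsilon$. The numerator is analytic and has norm at least 2 on the closed ball. The monomials have degree at most $k$, and degree $k$ occurs.
- **(D2)** The sum $Z=\sum_jU_j$ extends analytically to the ball, and its derivative at the origin is injective.
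- **(D3)** Over $\mathbb C$, the monomials of degree $k$ are $\eta_\ell=\varepsilon_1^{k-\ell}\varepsilon_2^\ell$ for $\ell\in\{0,1,50\}$, and they occur in disjoint sets of signals. Let $V_\ell(\theta)$ be the tuple of numerators over $\eta_\ell$ at $\varepsilon=0$, with zeros elsewhere. Then $V_\ell(0)$ has mass $\Lambda m_\ell$, for a common $\Lambda>0$.

As a real example of order one, take the unnormalized atoms $d_1=(1,\theta_1)^T$ and $d_2=(1,\theta_1+\varepsilon)^T$. Use the three signals $\beta_1d_1$, $\beta_2d_2$ and $\beta_3d_1+\beta_4(d_2-d_1)/\varepsilon$, with each $\beta_i$ near 3. The first two data vectors can pull the atoms toward each other, while the third forces the codes to grow like $1/\varepsilon$.

### B. Existence and Attraction

**Proposition 1.** *Over either field, a degeneration of order $k$ exists for all $n\ge5$ and $k\ge50$. Its sizes $N,J=O(k)$ do not depend on $n$, and $Z(0)$ has no zero column.*

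**Proposition 2.** *Given a degeneration of order $k$, there is a nonempty open set $\mathcal G\subset\mathbb F^{n\times N}\times\mathcal U$ of pairs $(Y,U^0)$, with $\|Y-Z(0)\|<1$, from which the uncapped algorithm with $\lambda=1$ behaves as follows.*

1. *The support never changes, and $\|Y-D^tX^t\|\le\frac12$.*
2. *Each atom stays within angle $0.1$ of its initial line.*
3. *The rates (1) hold.*

*Some point of $\mathcal G$ also has its next iterate in $\mathcal G$.*

For the planar example, Proposition 2 gives growth like $t^{1/3}$.

The idea is to choose $Y$ so that the objective is approximately a constant plus a positive multiple of $\operatorname{Re}\varepsilon_1$. A real $\varepsilon_1>0$ then decreases toward the pole at zero and cannot cross it. A complex $\varepsilon_1$ could pass beside the pole and reach lower objective values. The masses (2) prevent this. They make $\varepsilon_1/\varepsilon_2$ rotate, and the rotation restores $\arg\varepsilon_1$ whenever it drifts.

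## V. Conclusions

The cap in SOUP-DILLO cannot be removed by assuming generic inputs, over either field. Without it, the optimal growth exponent of the codes is $1/2$.

The open sets used here are specially designed, and we make no claim that image data fall in them. Theorem 3 also uses a large dimension and a specially chosen initial dictionary. We do not know the smallest dimension in which complex codes can diverge on an open set.

## References

[1] S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, "Efficient sum of outer products dictionary learning (SOUP-DIL) and its application to inverse problems," *IEEE Trans. Comput. Imaging*, 2017. arXiv:1511.06333.

[2] S. Ravishankar, R. R. Nadakuditi, and J. A. Fessler, "Efficient sum of outer products dictionary learning (SOUP-DIL) – The $\ell_0$ method," arXiv:1511.08842.

[3] C. Bao, H. Ji, Y. Quan, and Z. Shen, "$\ell_0$ norm based dictionary learning by proximal methods with global convergence," *CVPR*, 2014.

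[4] V. de Silva and L.-H. Lim, "Tensor rank and the ill-posedness of the best low-rank approximation problem," *SIAM J. Matrix Anal. Appl.*, 2008.

[5] N. Razin and N. Cohen, "Implicit regularization in deep learning may not be explainable by norms," *NeurIPS*, 2020.

[6] Q.-T. Le, E. Riccietti, and R. Gribonval, "Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support," *SIAM J. Matrix Anal. Appl.*, 2023.

[7] Y. Qi, M. Michałek, and L.-H. Lim, "Complex best $r$-term approximations almost always exist in finite dimensions," *Appl. Comput. Harmon. Anal.*, 2020.

[8] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Programming*, 1973.

[9] J. Bolte and E. Pauwels, "Curiosities and counterexamples in smooth convex optimization," arXiv:2001.07999.

[10] L. Peng and R. Vidal, "Block coordinate descent on smooth manifolds: Convergence theory and twenty-one examples," arXiv:2305.14744.

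[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.* 1346, 1988.

[12] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, 2005.

---

# Supplementary Material

## VI. Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

We treat $\mathbb C$ first. Only outer products matter, so the atoms need not be normalized. Each parameter below varies near a stated base value, and $\theta$ collects the deviations from these values.

#### 1) The atoms

Let $\Gamma$ be the $n\times n$ identity matrix, except that the off-diagonal entries of its first two columns are parameters with base value zero. For $\sigma\in\mathbb C$ and $v\in\mathbb C^{n-2}$, write $[\sigma;v]=\Gamma(1,\sigma,v)^T$. Let $e,e'$ be the first two coordinate vectors of $\mathbb C^{n-2}$.

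Begin with five atoms:

$$
a=[0;0],\qquad g=\Gamma(0,1,0)^T,\qquad h_i=[\sigma_i;\varepsilon_iv_i]\ \ (i=1,2),\qquad p_0=[\tau_0;q_0].
$$

The base values are $\sigma_i=\tau_0=1$ and $v_i=q_0=e$. The first entry of each $v_i$ is fixed at 1.

An atom $p=[\eta\tau;\eta q]$, with $\eta$ a monomial in $\varepsilon$, is said to have *scale* $\eta$. Thus $p_0$ has scale 1. A *multiplication step* takes such an atom and an index $i$, sets $\eta'=\eta\varepsilon_i$, and adds the atoms

$$
b=[\eta\sigma;\eta'v],\qquad p'=[\eta'\tau';\eta'q'].
$$

The new parameters have base values $\sigma=2$, $v=e'$, $\tau'=1$ and $q'=e$.

Build three chains of $k$ multiplication steps from $p_0$, ending at the scales $\eta_0,\eta_1,\eta_{50}$. In each chain, call the last atom $p_1=[\eta_\ell\tau_1;\eta_\ell q_1]$. Add three atoms $p_r=[\eta_\ell\tau_r;\eta_\ell q_r]$, $r=2,3,4$, so that the four base vectors $(\tau_r,q_r)$ are independent. This is possible since $n\ge5$. Use any update order in which $a,p_1,\dots,p_4$ appear in that order for each chain.

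For $\varepsilon_1\varepsilon_2\ne0$, these parameters are coordinates on the space of tuples of atom lines. Indeed, $a$ and $g$ determine $\Gamma$, the $h_i$ then determine $\varepsilon$, and the remaining parameters follow by division.

#### 2) The signals

We use as supports the five initial singletons and the sets in the table. Rows 2–6 apply to every multiplication step. Rows 7 and 8 apply to every chain, for $r=2,3,4$.

| Row | Support | Replacement for the last atom | Equals $\Gamma$ times |
|---|---|---|---|
| 1 | $a,g,h_i$ | $(h_i-a-\sigma_ig)/\varepsilon_i$ | $(0,0,v_i)$ |
| 2 | $a,g,b$ | $(b-a-\eta\sigma g)/\eta'$ | $(0,0,v)$ |
| 3 | $a,h_i,b$ | $\dfrac{b-a}{\eta'\sigma}-\dfrac{h_i-a}{\varepsilon_i\sigma_i}$ | $(0,0,v/\sigma-v_i/\sigma_i)$ |
| 4 | $p,b$ | $(p-b)/\eta$ | $(0,\tau-\sigma,q-\varepsilon_iv)$ |
| 5 | $a,p'$ | $(p'-a)/\eta'$ | $(0,\tau',q')$ |
| 6 | $g,p',b$ | $(b-p'-(\eta\sigma-\eta'\tau')g)/\eta'$ | $(0,0,v-q')$ |
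| 7 | $a,p_r$ | $(p_r-a)/\eta_\ell$ | $(0,\tau_r,q_r)$ |
| 8 | $p_1,p_r$ | $(p_r-p_1)/\eta_\ell$ | $(0,\tau_r-\tau_1,q_r-q_1)$ |

For each support $S$, the replacement gives a basis $B_S$ of the span of its atoms. For a singleton, $B_S$ is the atom itself. Each $B_S$ is analytic and has full rank at the origin.

Introduce $|S|$ signals $B_S\beta$ with support $S$. Their coefficient vectors $\beta$ are new parameters, with generic and hence independent base values.

In each replacement vector, the coefficient of every atom is a nonvanishing analytic function divided by a monomial. For generic $\beta$, the same holds for every code. The only denominators of degree $k$ are the final scales of the chains, and they occur in disjoint sets of signals.

#### 3) The masses

For each chain, add two signals with support $\{a,p_1,\dots,p_4\}$, of the form

$$
\beta_0a+\sum_{r=1}^4\beta_r(p_r-a)/\eta_\ell .
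$$

Take base values $\beta_0=0$ and $\beta_r=c_\pm\omega^{\pm r}$, where $\omega=\exp(2\pi\mathrm i/5)$ and $c_\pm>0$.

At the origin, the five numerators of such a signal are $c_\pm\omega^{\pm r}(1,0,0)^T$ for $r=0,\dots,4$. Its contribution to the mass is therefore

$$
c_\pm^2\sum_{0\le r'\le r\le4}\omega^{\pm(r'-r)}
=\tfrac52c_\pm^2\big(1\mp\mathrm i\cot\tfrac\pi5\big).
$$

The two signals together can supply any mass in the open sector $|\operatorname{Im}m|<\cot(\pi/5)\operatorname{Re}m$. This sector contains the masses (2), since $\cot(\pi/5)>\frac43$. For large $\Lambda$, it also contains $\Lambda m_\ell$ minus the contribution of the earlier signals. This gives (D3).

For $\varepsilon_1\varepsilon_2\neq0$, the vectors $\beta$ are invertible linear functions of the codes. Hence $U(\varepsilon,\theta)$ is a diffeomorphism onto an open subset of $\mathcal U$. Shrinking the ball and multiplying $U$ by a large constant gives (D1) and preserves (D3). The columns of $Z$ are analytic and nonzero at the origin.

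#### 4) Injectivity of the derivative

Take a tangent vector at the origin that is annihilated by $dZ$. The signals of each support $S$ in step 2 span the range of $B_S$. These ranges are therefore stationary along the tangent vector.

The singletons show that $\Gamma$, $\sigma_i$, $\varepsilon_i$, $\tau_0$ and $q_0$ are stationary. In particular, the vector is tangent to $\{\varepsilon=0\}$. On that set, we recover the other atom parameters analytically from the ranges. We use the fact that, for independent vectors $x$ and $y$, the vector $y$ is an analytic function of $x$, the line of $y$, and the line of $x-y$.

Row 1 determines $v_i$, whose first entry is fixed. In a multiplication step, suppose $\tau$ and $q$ are known. Then:

- Rows 2 and 3 determine $v/\sigma$.
- Row 4 determines $\sigma$, and hence $v$.
- Rows 5 and 6 determine $q'$, and then $\tau'$.

Finally, rows 7 and 8 determine $(\tau_r,q_r)$. All atom parameters are therefore stationary. Every signal is expressed in a basis of full rank, so every $\beta$ is stationary too. This proves (D2).

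Over $\mathbb R$, omit $h_2$, keep only the chain ending at $\varepsilon_1^k$, and omit step 3. ∎

### B. Proof of Proposition 2

We treat $\mathbb C$ and give the changes for $\mathbb R$ at the end. Write $R=Y-\sum_jU_j$ and $F=\|R\|^2$.

#### 1) One iteration

Suppose that $\|R\|\le\frac12$ and that all supported codes have magnitude at least 2. Each tested value in the sparse coding step differs from the old code by at most $\frac12$. The support is thus preserved throughout the iteration, and $F$ does not increase.

Let $s^2$ be the decrease of $F$ over the iteration, and let $\Delta U$ be the change of $U$. For one atom $(d,x)$, let $x^+$ be its new code and $R'$ the residual after sparse coding. Then $d^HR'$ vanishes on the support of $x$. The new atom is

$$
d^+=\frac{d+v}{\sqrt{1+\|v\|^2}},\qquad v=\frac{R'(x^+)^H}{\|x^+\|^2}\perp d .
$$

Here $\|v\|\le1/(2\|x^+\|)\le\frac13$. The two steps decrease $F$ by $\|x^+-x\|^2$ and by $2\|x^+\|^2(\sqrt{1+\|v\|^2}-1)$. Hence

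$$
\|x^+-x\|+\|v\|\,\|x^+\|=O(s).
$$

Interpolate each code update along a segment and each atom update along its great circle. This gives a path in $\mathcal U$ on which $F$ decreases. A partial code step decreases $F$ by at least its squared length. A partial rotation through an angle $\vartheta$ decreases $F$ by at least $2\|x^+\|^2(1-\cos\vartheta)$. Therefore every initial piece of the path satisfies

$$
\text{length}=O\big(\sqrt{\text{decrease of }F\text{ along the piece}}\,\big).\tag{3}
$$

The residual after the atom update is $R''+O(s/\|x\|)$, where $R''=R'-vx^+$. We have $R''(x^+)^H=0$, and $d^HR''$ vanishes on the support. A tangent vector at $dx$ has the form $\xi=dy+zx$, with $y$ supported like $x$ and $z\perp d$. Thus

$$
\langle\xi,R''\rangle=z^HR''(x-x^+)^H=O(s\|\xi\|/\|x\|).
$$

The residual after visiting atom $j$ is $R-\sum_{i\le j}\Delta U_i$. Summing over $j$ gives

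$$
\mathfrak m(\xi,\Delta U)=\Big\langle\sum_j\xi_j,R\Big\rangle+O(s)\tag{4}
$$

for every tangent tuple $\xi$ at $U$ with $\|\xi_j\|=O(\|U_j\|)$.

#### 2) Choice of the data

By (D2), for small $\alpha>0$ there is a matrix $R_0$ of norm $O(\alpha)$ such that, at the origin,

$$
\langle\partial_{\varepsilon_1}Z,R_0\rangle=-\alpha,\qquad
\langle\partial_{\varepsilon_2}Z,R_0\rangle=0,\qquad
\langle\partial_\theta Z,R_0\rangle=0 .
$$

Put $Y_0=Z(0)+R_0$. Fix $\alpha$ so small that $\|R_0\|<\frac14$ and that, for the data $Y_0$, the real Hessian of $F(\varepsilon,\theta)$ at the origin is positive definite. This is possible by (D2).

Let $\|Y-Y_0\|<\delta$, where $\delta$ will be small. From now on, implied constants may depend on the degeneration and on $\alpha$, but not on $\delta$.

The implicit function theorem gives a critical point $\theta^*=O(\delta)$ of $F(0,\cdot)$ that depends continuously on $Y$. Define

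$$
G=F-F(0,\theta^*),\qquad \rho=\|(\varepsilon,\theta-\theta^*)\|,\qquad M=|\varepsilon_1|^{-k},
$$

$$
\zeta_1=-k\log\varepsilon_1,\qquad \zeta_2=\log(\varepsilon_1/\varepsilon_2),\qquad
\varphi=-\tfrac1k\operatorname{Im}\zeta_1,\qquad w=2\operatorname{Re}\zeta_2 .
$$

Logarithms are continued along paths. Note that $\varphi=\arg\varepsilon_1$ and $1/\eta_\ell=\exp(\zeta_1+\ell\zeta_2)$. Write $\partial_i=\partial/\partial\zeta_i$.

We work in the region

$$
\mathcal R=\{\varepsilon_1\varepsilon_2\ne0,\ |\varphi|<1,\ |w|<1,\ \rho<\delta\}.
$$

There $|\varepsilon_2|\asymp|\varepsilon_1|$, $\|U\|\asymp M$ and $\|R\|\le\frac12$.

Expand $F$ about $(0,\theta^*)$. The linear term is $2\alpha|\varepsilon_1|(\cos\varphi+O(\delta))$, and the remainder is $\asymp\rho^2$. Thus, in $\mathcal R$,

$$
G\asymp|\varepsilon_1|+\rho^2 .\tag{5}
$$

We have $\partial_1=-\frac1k(\varepsilon_1\partial_{\varepsilon_1}+\varepsilon_2\partial_{\varepsilon_2})$ and $\partial_2=-\varepsilon_2\partial_{\varepsilon_2}$. Hence

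$$
\big(\langle\partial_1Z,R\rangle,\langle\partial_2Z,R\rangle\big)
=\frac{\alpha|\varepsilon_1|}{k}\Big[(\mathrm e^{-\mathrm i\varphi},0)+O(\delta)\Big].\tag{6}
$$

By (D1), identity (4) applies to the derivatives of $U$ with respect to $\zeta$ and $\theta$, which have norm $O(M)$. With (3) and (6), this gives $|\varepsilon_1|=O(Ms)$ and $\|\nabla_\theta F\|=O(Ms)$. Strong convexity gives $\|\theta-\theta^*\|=O(\|\nabla_\theta F\|+|\varepsilon_1|)$. Consequently, for every iteration starting in $\mathcal R$,

$$
\rho=O(Ms),\qquad\text{and so}\qquad \rho s/M=O(s^2).\tag{7}
$$

This estimate will make the errors summable.

#### 3) Reduction to two variables

Define the leading part of $U$ by

$$
W(\zeta)=\sum_\ell \exp(\zeta_1+\ell\zeta_2)\,V_\ell(\theta^*).
$$

By (D1), $U=W+O(\rho M)$ and $\partial_iU=\partial_iW+O(\rho M)$. By (D3), the matrix $A_{ij}=\mathfrak m(\partial_iW,\partial_jW)$ satisfies

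$$
A=\Lambda M^2\left[\begin{pmatrix}K_0&K_1\\K_1&K_2\end{pmatrix}+O(\delta)\right],
\qquad K_j(w)=\sum_\ell \ell^jm_\ell\,\mathrm e^{\ell w},\tag{8}
$$

with $0^0=1$. The Hermitian part of the matrix of $K_j$'s is positive definite, because each $\operatorname{Re}m_\ell>0$. Hence $A^{-1}=O(M^{-2})$.

At each point of $\mathcal R$, define $\tilde\zeta$ near $\zeta$ by

$$
\mathfrak m\big(\partial_iW(\tilde\zeta),\,U-W(\tilde\zeta)\big)=0,\qquad i=1,2 .
$$

After division by $M^2$, the implicit function theorem applies uniformly. It gives a smooth solution $\tilde\zeta=\zeta+O(\rho)$. Differentiating the defining equation yields

$$
d\tilde\zeta=A^{-1}\big(\mathfrak m(\partial_iW,dU)\big)_{i=1,2}+O(\rho\|dU\|/M),\tag{9}
$$

with $A$ and $W$ evaluated at $\tilde\zeta$. In particular, $d\tilde\zeta=O(\|dU\|/M)$.

Suppose that the path of an iteration lies in $\mathcal R$. Along it, $\rho$ changes by $O(s)$, by (3) and (D2). Integrate (9) and make three replacements.

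- Freeze the coefficients at the start of the path. This costs $O(s^2)$.
- Replace $\partial_iW(\tilde\zeta)$ by $\partial_iU$. This costs $O(\rho s/M)$.
- Apply (4). This costs $O(s/M^2)$, which is $O(\rho s/M)$ since $1/M\le\rho$.

By (7), these costs and the integrated remainder in (9) are all $O(s^2)$. Using (6) and (8), we obtain

$$
\Delta\tilde\zeta=h\big[(P,BP)+O(\delta)\big]+O(s^2),
\qquad h=\frac{\alpha}{k\Lambda}M^{-2-1/k}.\tag{10}
$$

Here

$$
B=-\frac{K_1}{K_2},\qquad \mu=K_0-\frac{K_1^2}{K_2},\qquad P=\frac{\mathrm e^{-\mathrm i\varphi}}{\mu}.
$$

#### 4) Stability of the reduced system

The planar system associated with (10) is

$$
\dot\varphi=-\tfrac1k\operatorname{Im}P,\qquad \dot w=2\operatorname{Re}(BP).\tag{11}
$$

At $w=0$, the masses (2) give

$$
K_0=\frac{20-\mathrm i}{7},\qquad K_1=1-\mathrm i,\qquad K_2=7+7\mathrm i,\qquad K_3=307+407\mathrm i .
$$

Since $K_j'=K_{j+1}$, at $w=0$ we have

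$$
B=\frac{\mathrm i}{7},\qquad \mu=3,\qquad
B'=\frac{K_1K_3}{K_2^2}-1=\frac{1-357\mathrm i}{49},\qquad
\mu'=K_1B'=-\frac{356+358\mathrm i}{49}.
$$

Thus $(\varphi,w)=(0,0)$ is an equilibrium of (11). With $\kappa=358/147$, its Jacobian is

$$
\frac13\begin{pmatrix}1/k&-\kappa/k\\[2pt] 2/7&2/49-2\kappa/7\end{pmatrix}.
$$

The determinant is $2/(441k)>0$. The trace is negative, since $2\kappa/7>0.69$. The equilibrium is therefore a hyperbolic sink.

A quadratic Lyapunov function gives a closed ellipse $\mathcal E$ about the origin on whose boundary the field (11) points strictly inward. Take it so small that $|\varphi|,|w|<\frac12$ and $\operatorname{Re}P\ge\frac14$ on $2\mathcal E$. The choice of $\mathcal E$ does not depend on $\delta$.

#### 5) Trapping the iterates

Let $\mathcal G$ consist of the pairs with $\|Y-Y_0\|<\delta$ whose state lies in $\mathcal R$, has $G<\delta^3$, and has $(\varphi,w)$ in the interior of $\frac12\mathcal E$. This set is open and nonempty.

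Let $\hat\zeta^t$ be $\tilde\zeta^t$ minus the accumulated $O(s^2)$ terms from (10). Define $(\hat\varphi,\hat w)$ from $\hat\zeta$ as before. We show by induction that the path stays in $\mathcal R$ and that $(\hat\varphi^t,\hat w^t)\in\mathcal E$.

As long as the path is in $\mathcal R$, we have $0<G<\delta^3$. Then (5) gives $\rho=O(\delta^{3/2})$, and the accumulated errors total $O(\delta^3)$.

By (3) and (9), $\tilde\zeta$ moves by $O(\delta^{3/2})$ along any initial piece of the next iteration that lies in $\mathcal R$. Along such a piece, $(\varphi,w)$ therefore stays in $2\mathcal E$, $\rho$ stays below $\delta/2$, and $|\varepsilon_1|$ changes by a bounded factor. The piece lies in a compact subset of $\mathcal R$, so the path cannot exit.

Equation (10) now applies. It moves $(\hat\varphi,\hat w)$ by $h$ times a vector within $O(\delta)$ of the field (11) at that point, and $h=O(\delta)$. The field points strictly inward on the boundary of $\mathcal E$, so the new point lies in $\mathcal E$ when $\delta$ is small. This completes the induction.

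Statement 1 follows from step 1. Statement 2 holds because, by (D1), each atom line extends continuously to the origin. A point of $\mathcal G$ with $\varphi=w=0$ moves by $O(\delta)$ in these coordinates, so its next iterate is in $\mathcal G$.

#### 6) The rates

Put $y_t=\operatorname{Re}\hat\zeta_1^t=\log M^t+O(\delta)$. By (10),

$$
y_{t+1}-y_t\asymp\exp(-(2+1/k)y_t),
$$

and these increments are bounded. Hence $\exp((2+1/k)y_t)$ has increments $\asymp1$. As $t\to\infty$, this gives

$$
\|X^t\|\asymp M^t\asymp t^{k/(2k+1)},\qquad |\varepsilon_1^t|\asymp t^{-\gamma},\qquad \gamma=\frac1{2k+1}.
$$

By (5), $G^t\ge ct^{-\gamma}$ for some $c>0$. For the upper bound, (5) and (7) give constants $c,C>0$ such that, for large $t$,

$$
G^{t+1}=G^t-s^2\le(1-ct^{\gamma-1})G^t+Ct^{-1}.
$$

Induction yields $G^t\le C't^{-\gamma}$ for a sufficiently large $C'$. The support is constant, so $f^t-f^*=G^t$. This proves (1).

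Over $\mathbb R$, take $\varepsilon_1>0$, set $\varphi=0$, and delete $\varepsilon_2$, $\zeta_2$ and $w$. The leading part is $W=\varepsilon_1^{-k}V(\theta^*)$, and $V(0)\ne0$ has positive real mass. Equation (10) then has one component, with $P$ a positive constant. Step 4 is unnecessary, and the other steps are unchanged. ∎

## VII. Proofs of the Theorems

### A. Proof of Theorem 1

Let $\chi(x)=\max(|x|,\lambda)$. Consider one entry, with old value $x$, tested value $b$ and new value $x^+$. We claim that its update decreases $f$ by at least $(\chi(x^+)-\chi(x))^2$.

- If both values are nonzero, $x^+$ is the projection of $b$ onto the disc of radius $L$. The decrease is at least $|x^+-x|^2$.
- If $x=0\ne x^+$, the decrease is at least $|x^+|^2-\lambda^2\ge(|x^+|-\lambda)^2$.
- If $x\ne0=x^+$, then $|b|<\lambda$. The decrease is $|x-b|^2+\lambda^2-|b|^2\ge(\chi(x)-\lambda)^2$.

The case $x=x^+=0$ is trivial. By the Cauchy–Schwarz inequality, for $t\ge t_0$,

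$$
|x_{ji}^t|\le\chi(x_{ji}^{t_0})+\sqrt{(t-t_0)(f^{t_0}-f^*)} .
$$

Taking $t_0=0$ gives the first bound. Dividing by $\sqrt t$, and letting $t\to\infty$ and then $t_0\to\infty$, gives the second. The bound on $T_L$ follows because $f^0=\|Y\|^2$ when $X^0=0$. ∎

### B. Proof of Theorem 2

Apply Propositions 1 and 2, and take a point of $\mathcal G$ whose next iterate is in $\mathcal G$. In that iteration, every threshold comparison is strict and no row of $X$ vanishes. The iteration is therefore continuous near this input, and its output support is locally constant. This includes perturbations of the zero entries of $X^0$.

A full neighborhood of $(Y,D^0,X^0)$ is thus mapped into $\mathcal G$. Scaling $(Y,\lambda,X^0)$ gives a set that is also open in $\lambda$. ∎

### C. Proof of Theorem 3

We add signals and atoms that prepare a state of $\mathcal G$ from zero codes and then stop interacting with it.

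#### 1) The target

Let $N,J$ be the sizes in Proposition 1, and use dimension $n_0=2(N+J)$. Multiply the degeneration by a constant so that some unit vector $u_0$ has inner product of magnitude greater than 3 with every column of $Z(0)$.

Choose a target $(Y,D,X)$ in $\mathcal G$ with independent columns of $Y$ and pairwise nonparallel atoms. Both conditions are generic. All entries of $u_0^HY$ have magnitude greater than 2. Fix $\kappa_0>1$ such that $\kappa_0|d_i^Hd_j|<1$ for $i\ne j$.

The conclusions of Proposition 2 hold for all states with the same support within some fixed distance of the target, in *any* larger ambient space. To see this, note that the signals and atoms of one state span at most $N+J$ dimensions. A unitary map fixing the target can therefore move a nearby state into $\mathbb F^{n_0}$, and the updates commute with this map.

Below, a *fresh* vector is a unit vector orthogonal to everything introduced before it. Add $J$ *marker* signals $2\phi_j$, with each $\phi_j$ fresh, and put $Y'=[Y,2\phi_1,\dots,2\phi_J]$. Reserve one more direction, orthogonal to all signals, for completing initial atoms to unit norm.

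#### 2) Auxiliary atoms

A *gate* is an extra atom with a unit direction $\psi$ and $Q$ identical *anchor* signals $1.8\psi$. Its initial value is $0.6\psi+z$, completed to unit norm, where $z\perp\psi$ and $\|z\|\le0.8$. Gate directions are mutually orthogonal, and all gates precede the $J$ main atoms in the update order.

We describe the limit $Q\to\infty$. On its first visit, a gate selects its anchors with coefficient $1.08$. They dominate its update, so the atom becomes $\psi$. The anchor residuals become $0.72\psi$, which is too small for any other atom to select. On the columns of $Y'$, the gate subtracts $\psi$ times its thresholded row.

The first group of gates has fresh directions and $z=0.8u$. Here $u$ is either some $\phi_j$ or a unit vector of $\mathbb F^{n_0}$ near $u_0$. The rows $0.8u^HY'$ are unchanged by thresholding. We choose them to span all row vectors, which is possible since $Y$ has independent columns.

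Repeat each of these gates $H$ times, with fresh directions. Any prescribed row on $Y'$ then equals $z^H$ times the residual, for some $z$ in the span of these directions. Averaging over the copies gives $\|z\|=O(H^{-1/2})$. Fix $H$ so that $\|z\|\le0.8$ for the finitely many rows prescribed below.

The second group has $r$ gates for each coordinate vector $e_l$ of $\mathbb F^{n_0}$. Their directions are orthonormal, lie in the span of $e_l$ and $r-1$ fresh vectors, and sum to $\sqrt r\,e_l$. Each has a component of size $r^{-1/2}$ in $\mathbb F^{n_0}$. For large $r$, no gate selects another gate's anchors.

For these gates, prescribe the row that is zero on $Y$ and equals $-\Theta(d_j)_l$ on marker $j$. The constant $\Theta>0$ is fixed so that the nonzero entries exceed 1 in magnitude. The term $0.6\psi$ contributes $O(r^{-1/2})$ on $Y$, which is thresholded away, and contributes zero on the markers. The second group therefore adds $\Theta\sqrt r\,d_j$ to the residual of marker $j$.

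#### 3) The first two iterations

Initialize main atom $j$ at a vector $z$ as above, completed to unit norm. Its prescribed row is $x_j$ on $Y$, is $\kappa_0$ on marker $j$, and is zero on the other markers.

By induction on $j$, its tested row is the prescribed row up to $O(r^{-1/2})$. Its unnormalized update is $\kappa_0\Theta\sqrt r\,d_j+O(1)$. After the first iteration, the main atoms and their codes on $Y$ are therefore within $O(r^{-1/2})$ of the target, with the same support.

In the second iteration, each gate tests $1.8$ on its anchors. It tests $O(r^{-1/2})$ on the columns of $Y'$, because the contributions of the other gates are orthogonal to it. Every gate thus releases those columns and keeps only its anchors.

Main atom $j$ then tests $O(r^{-1/2})$ on markers $i\le j$. On markers $i>j$, it tests $-\kappa_0d_j^Hd_i+O(r^{-1/2})$. It selects no marker, and its update uses only the columns of $Y$.

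Fix $r$ and then $Q$ large. All comparisons above are strict, so this description holds on a neighborhood of the enlarged data and initial dictionary. On that neighborhood, the main atoms begin their second visits from a state covered by step 1.

#### 4) Later iterations

The main atoms and the gates remain decoupled, by induction on the visits.

- A gate is updated from signals close to $1.8\psi$ alone. It stays close to the line of $\psi$, with bounded codes and small anchor residuals. No other atom selects those anchors.
- The residual on $Y$ has norm at most $\frac12$ by Proposition 2, so no gate selects a column of $Y$.
- Every atom stays within angle $0.2$ of a line orthogonal to all the markers. Since $2\sin(0.2)<1$, no marker is selected.

Proposition 2 therefore gives $\|X^t\|\asymp t^{k/(2k+1)}$, and scaling gives openness in $\lambda$. The capped algorithm follows these iterates until it reaches the cap. Hence $T_L$ is finite for every $L>\lambda$, and $T_L\asymp L^{2+1/k}$. ∎
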